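# Integer Subspace Differential Privacy Is Equivalent to Approximating Shortest Lattice Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curator must release a private histogram with $d$ cells whose entries are integers and whose prescribed totals are exact. We determine the computational complexity of this task. With unlimited computation, error $O(\log d/\epsilon)$ is always attainable. For every constant $\epsilon$, however large, an efficient mechanism with polynomial error exists if and only if the shortest vector problem can be efficiently approximated within a polynomial factor. The equivalence holds already when the totals come from three partitions of the cells, whereas two partitions admit an efficient, unbiased mechanism with logarithmic error. Under a standard lattice assumption, it follows that the generalized Laplace and Gaussian mechanisms cannot be efficiently sampled, even approximately. It also follows that no efficient private mechanism, however inaccurate, outputs non-negative three-way tables with exact two-way margins. The main ingredient is a linear hash function with logarithmically many gates per input whose collisions yield short vectors in arbitrary lattices.

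## 1 Introduction

**Motivation.** Statistical agencies publish tables of counts in which certain totals, called *invariants*, may not be perturbed. State populations in the U.S. Census are the best known example. Dharangutte, Gao, Gong and Yu (2023) formalized this requirement as *integer subspace differential privacy*. Their generalized Laplace and Gaussian mechanisms draw noise from the lattice of integer vectors that preserve the invariants. They implement the Laplace mechanism by a Markov chain whose convergence is assessed empirically. They ask for exact samplers, and for efficient extensions to binary and non-negative releases.

Behind these questions lies a more basic one: can *any* efficient mechanism be private, accurate, integer-valued and invariant? The curator is not tied to a particular noise distribution. The hardness of integer programming does not answer the question either, since the curator already holds one table with the correct totals.

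**Our contribution.** We show that the task is equivalent to the central problem of lattice cryptography.

1. At every constant privacy budget, efficient mechanisms with polynomial error exist if and only if the shortest vector problem (SVP) has an efficient polynomial-factor approximation (Theorem 5). Hardness covers all mechanisms, including biased and non-additive ones. It holds on binary data and extends to concentrated privacy.
2. There are two sharp thresholds. The task is easy when each cell lies in at most two invariants, and hard when it may lie in three. For general invariants it is hard at $\epsilon=(1-\gamma)\ln d$ for every fixed $\gamma\in(0,1)$, and trivial at $\epsilon=\ln(6d)$ (Theorems 6 and 9).
3. Both questions of Dharangutte et al. have negative answers for general invariants, unless SVP can be so approximated (Corollaries 14 and 15).

The main difficulty is to obtain constant $\epsilon$ and three invariants per cell together. A mechanism may reveal $\epsilon s$ nats about a database drawn from a set of diameter $s$. Our encoding of a computation in a histogram spends constant distance on each gate, while each input carries only $O(\log d)$ nats. Privacy therefore constrains the mechanism only if the computation has logarithmically many gates per input. We construct a hash function of that size from general lattices.

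**Related work.** Privacy under invariants has been studied through conditioning (Gong and Meng, 2020), real-valued subspace noise (Gao et al., 2022), modified adjacency (Cho and Awan, 2024) and maximum entropy noise (Lafferty and Roy, 2026). The closest statement to ours is a remark of Dharangutte et al. (2023) that sampling narrow distributions on general lattices would break lattice cryptography. That remark concerns particular distributions and does not address lattices defined by counting constraints. We know of no earlier hardness result for all mechanisms in this model. For two-way tables, Chen and Liu (2026) give an approximate counting algorithm with log-concave cell weights.

Finding a non-negative three-way table from its margins alone is NP-hard (Irving and Jerrum, 1994; De Loera and Onn, 2006). Cryptographic hardness results for private query release (Dwork et al., 2009; Ullman and Vadhan, 2011) use a superpolynomial data universe or query family. Here the entire histogram is written down, and the only queries are its cells.

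Our upper bounds use a translation-equivariant form of the familiar approach of adding noise and then restoring consistency (Barak et al., 2007; Abowd et al., 2022). Our first reduction follows Ajtai (1996), and is related to the number balancing reduction of Hoberg et al. (2017). Our hash function uses an identity of Schönhage (1981), in the spirit of Coppersmith's (1982) rectangular matrix multiplication. The squared logarithmic overhead of that algorithm is too large for us. We avoid it by preserving only what is needed about the kernel. Hash functions with small circuits are also known from ideal lattices (Lyubashevsky et al., 2008) and coding assumptions (Applebaum et al., 2017), but these would not give an equivalence with general SVP.

## 2 Efficient Integer Subspace Differential Privacy

A database is a histogram $x\in\mathbb N^d$. *Counting invariants* are a collection of subsets of $[d]$, with incidence matrix $A\in\{0,1\}^{k\times d}$. Databases $x,x'$ are *equivalent* if $Ax=Ax'$, that is, if $x-x'$ belongs to
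$$\Lambda=\{z\in\mathbb Z^d: Az=0\}.$$
We allow dependent rows, since deleting them does not change $\Lambda$. Throughout, a *mechanism* is a randomized map with values $M(x)\in\mathbb Z^d$ that always satisfies $AM(x)=Ax$.

**Definition 1** (Dharangutte et al., 2023). A mechanism is *$(\epsilon,\delta)$-private* if, for all equivalent $x,x'$ at distance $r=\|x-x'\|_1$ and all events $E$,
$$\Pr[M(x)\in E]\le e^{\epsilon r}\Pr[M(x')\in E]+\frac{e^{\epsilon r}-1}{e^\epsilon-1}\,\delta. \tag{1}$$
It is *$\epsilon$-private* if this holds with $\delta=0$.

A mechanism has *error* $\alpha$ if $\Pr[\|M(x)-x\|_\infty\le\alpha]\ge 2/3$ for every $x$. It is *efficient* for a class of invariants if a single algorithm, given $A$ and $x$, runs it in expected polynomial time. Our lower bound needs less than $\epsilon$-privacy.

**Definition 2.** A mechanism for a class of invariants is *weakly private* if there are constants $\epsilon>0$ and $\gamma\in(0,1]$ such that one of the following holds for all equivalent pairs $x,x'\in\{0,1\}^d$:

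- **(W1)** $\mathrm{KL}(M(x)\,\|\,M(x'))\le\epsilon\|x-x'\|_1$;
- **(W2)** inequality (1) with parameters $(\epsilon,\exp(-d^\gamma))$;
- **(W3)** inequality (1) with parameters $(d^{-\gamma},d^{-\gamma})$.

Binary pairs satisfy $\|x-x'\|_2\le\|x-x'\|_2^2=\|x-x'\|_1$. Thus (W1) follows from pure privacy in either norm. It also follows from Gaussian-type concentrated privacy (Bun and Steinke, 2016), in which the Rényi divergence of each order $\lambda>1$ is at most $\lambda\epsilon\|x-x'\|_2^2$.

**Example 3.** The row and column totals of a two-way table are the block totals of two partitions of its cells. More generally, two hierarchies of totals, such as nested regions and nested age groups, give a totally unimodular matrix $A$ (Schrijver, 2003, Chapter 41).

**Example 4.** *Three-partition invariants* are the block totals of three partitions of $[d]$. They arise when small areas must add up correctly by county, by school district and by electoral district. They also describe the one-way margins of a three-way table with structural zeros.

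To *approximate SVP within $\Gamma(n)$* is to find, given a rational basis of a lattice of rank $n\ge2$, a nonzero lattice vector whose Euclidean length is at most $\Gamma(n)$ times the minimum.

**Theorem 5** (equivalence). *The following are equivalent.*

**(a)** *For some constant $c$, SVP can be approximated within $n^c$ in randomized polynomial time.*

**(b)** *There is an efficient mechanism for all counting invariants that, given any rational $\epsilon\in(0,1]$, is $\epsilon$-private and unbiased with error $\mathrm{poly}(d)/\epsilon$.*

**(c)** *There is an efficient, weakly private mechanism with error $\mathrm{poly}(d)$ for three-partition invariants and binary databases.*

*More generally, suppose a mechanism as in (c) has nondecreasing error $\alpha(d)\ge1$, not necessarily polynomial. Then SVP can be approximated within $n^C\alpha(n^C)^2$ in randomized polynomial time, for some constant $C$.*

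The failure of (a) is a standard assumption in lattice cryptography. In polynomial time, basis reduction reaches only factors $2^{n^{1-o(1)}}$. If the factor $2^{\sqrt n}$ is also out of reach, then for each constant $\epsilon$ there is $c>0$ such that no efficient $\epsilon$-private mechanism has error $2^{d^c}$. By contrast, unlimited computation gives error $O(\log d)$.

For general invariants, raising the budget does not help until the noise nearly disappears.

**Theorem 6** (budget threshold). *Fix $\gamma\in(0,1)$. An efficient $((1-\gamma)\ln d)$-private mechanism with polynomial error exists for all counting invariants on $d\ge2$ cells if and only if (a) holds. For rational $\epsilon\ge\ln(6d)$, there is an efficient $\epsilon$-private mechanism with error $0$.*

Sections 3 and 4 prove Theorem 5. The proof of Theorem 6 is in Appendix C.

## 3 The Decoded Laplace Mechanism

A *decoder* is a possibly randomized map $f:A\mathbb Z^d\to\mathbb Z^d$ satisfying $Af(b)=b$ and $\|f(b)\|_2\le C_A\|b\|_2$ for some constant $C_A$. The Smith normal form of $A$ provides a linear decoder $f_0$, and a basis of $\Lambda$, in polynomial time.

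**Definition 7.** Draw $g\in\mathbb Z^d$ with probability proportional to $e^{-\epsilon\|g\|_1}$, and an independent uniform sign $\xi$. The *decoded Laplace mechanism* is
$$M_f(x)=x+\xi\,\bigl(g-f(Ag)\bigr).$$

The coordinates of $g$ are independent, and can be sampled exactly in expected polynomial time (Canonne et al., 2020). The choice of decoder affects only accuracy and running time.

**Theorem 8** (privacy and unbiasedness). *For every decoder, $M_f$ is an $\epsilon$-private mechanism and $\mathbb E[M_f(x)]=x$.*

**Theorem 9** (accuracy and running time).

1. *For every $A$, a decoder minimizing $\|f(b)\|_\infty$ gives error $2\ln(12d)/\epsilon$.*
2. *This decoder runs in polynomial time if $A$ is totally unimodular, or if each cell lies in at most two invariants.*
3. *If Theorem 5(a) holds, a polynomial-time decoder gives error $\mathrm{poly}(d)/\epsilon$ for every $A$.*

The proofs are in Appendix A. They give (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate.

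## 4 Private Mechanisms and Short Vectors

We reduce SVP to finding a small integer relation among the columns of a binary matrix. We then replace the matrix by a small circuit, and the circuit by three partitions. Privacy forces the mechanism to find a collision in the circuit, and accuracy makes the collision small.

### 4.1 Lattices and short relations

A *$\beta$-relation* for $G\in\{0,1\}^{k\times m}$ is a nonzero $z\in\mathbb Z^m$ with $Gz=0$ and $\|z\|_\infty\le\beta$.

**Lemma 10.** *Let $m(k)$ be polynomially bounded and efficiently computable, and let $\beta(k)\ge1$ be nondecreasing. Suppose that, for all large $k$ and every $G\in\{0,1\}^{k\times m(k)}$, a polynomial-time algorithm finds a $\beta(k)$-relation with probability at least $1/10$. Then SVP can be approximated within $n^{O(1)}\beta(n^3)^2$ in randomized polynomial time.*

The proof is in Appendix B.

### 4.2 A hash function with logarithmic overhead

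The nodes of a *linear circuit* are inputs and gates. Each gate computes an integer combination of at most two earlier nodes. Some nodes are designated as outputs. The *size* is the number of nodes. The circuit has *height* $W$ if, on every input $z$, all node values are at most $W\|z\|_\infty$ in absolute value. We identify a circuit with the linear map it computes.

**Proposition 11.** *Let $t\ge48$, $k\le2^{t/14}$ and $G\in\{0,1\}^{k\times2^t}$. In time $2^{O(t)}$ one can construct a linear circuit $H$ with $N\ge7^t/2$ inputs, $(t+1)5^t$ outputs, size at most $7(t+1)7^t$ and height $12^t$. From any nonzero $z\in\mathbb Z^N$ with $Hz=0$, one can efficiently extract a $\|z\|_\infty$-relation for $G$.*

*Proof.* We use three alphabets of formal variables, with $i\in\{1,2\}$ and $j\in\{1,2,3\}$:
$$\text{key: } a_i,\ \hat a_1,\ \hat a_2;\qquad \text{output: } b_j,\ \hat b_1,\ \hat b_2;\qquad \text{input: } c_{ij},\ \hat c.$$
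They have sizes $4$, $5$ and $7$. Call a symbol with a hat *marked*. Put
$$(p_{ij})=\begin{pmatrix}\hat a_1&\hat a_2&0\\-\hat a_1&-\hat a_2&0\end{pmatrix},\qquad (q_{ij})=\begin{pmatrix}\hat b_1&\hat b_2&-\hat b_1-\hat b_2\\0&0&0\end{pmatrix}.$$
The columns of $p$ and the rows of $q$ sum to zero. This gives Schönhage's identity, with its degeneration parameter set to $1$:
$$\Phi:=\sum_{i,j}(a_i+p_{ij})(b_j+q_{ij})(c_{ij}+\hat c)-(a_1+a_2)(b_1+b_2+b_3)\,\hat c, \tag{2}$$
$$\Phi=\sum_{i,j}(a_i+p_{ij})(b_j+q_{ij})\,c_{ij}+(\hat a_1\hat b_1+\hat a_2\hat b_2)\,\hat c. \tag{3}$$
From (3) we read off two facts.

- **(F1)** The monomials containing $\hat c$ are $\hat a_1\hat b_1\hat c$ and $\hat a_2\hat b_2\hat c$, each with coefficient $1$.
- **(F2)** The monomials with no marked symbol are the $a_ib_jc_{ij}$, each with coefficient $1$.

*Construction.* Let $\kappa,\omega,\iota$ range over words of length $t$ in the key, output and input alphabets. Let $\Phi^t(\kappa,\omega,\iota)$ be the product, over positions $r$, of the coefficient of $\kappa_r\omega_r\iota_r$ in $\Phi$. Write $J(\cdot)\subseteq[t]$ for the set of marked positions of a word.

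Suppose $|J(\kappa)|=h$. The subscripts at the marked positions of $\kappa$, read in order as binary digits, encode a number $\ell\in[2^h]$. Those at the other positions encode $u\in[2^{t-h}]$. Define $K(\kappa)=G_{\ell u}$ if $\ell\le k$, and $K(\kappa)=0$ otherwise.

The inputs of the circuit are the values $z(\iota)$ with $|J(\iota)|\ge t/14$. We set $z(\iota)=0$ for all other words. A uniform input word has $\mathrm{Bin}(t,1/7)$ marks, so Chebyshev's inequality shows that at most a fraction $24/t\le1/2$ of the words are omitted. The outputs are
$$(H_hz)(\omega)=\sum_{\kappa:\,|J(\kappa)|=h}\ \sum_\iota\Phi^t(\kappa,\omega,\iota)\,K(\kappa)\,z(\iota),\qquad 0\le h\le t. \tag{4}$$

*Size and height.* Formula (2) is a sum of seven products of linear forms. Let $U,V,Y$ be the matrices of the key, output and input forms. They have sizes $7\times4$, $7\times5$ and $7\times7$, and entries in $\{0,\pm1\}$. Each row of $U$ or $Y$ has at most two nonzero entries, and each column of $V$ has at most three. Let $K_h$ agree with $K$ on words with $h$ marks and vanish elsewhere. Then
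$$H_h=(V^\top)^{\otimes t}\,\operatorname{diag}(U^{\otimes t}K_h)\,Y^{\otimes t}.$$

Apply each tensor power one position at a time. Computing $Y^{\otimes t}z$ takes at most $(t+1)7^t$ nodes, counting the inputs and zeros, and is shared by all $h$. For each $h$, the diagonal matrix takes $7^t$ gates with precomputed coefficients. The last factor takes at most
$$2\sum_{r=1}^t5^r7^{t-r}\le5\cdot7^t$$
gates. The total is at most $7(t+1)7^t$. The three steps enlarge values by factors of at most $2^t$, $2^t$ and $3^t$.

*Extraction.* Let $z\ne0$ and $Hz=0$. Choose a word $\iota^0$ in the support of $z$ with as few marks as possible. Put $J=J(\iota^0)$ and $h=|J|\ge t/14$. For $r\notin J$, let $j_r$ be the second subscript of $\iota^0_r$. For $u\in\{1,2\}^{[t]\setminus J}$, let $\iota^u$ have $\hat c$ on $J$ and $c_{u_rj_r}$ at each $r\notin J$. One of these words is $\iota^0$.

Given $\ell\in\{1,2\}^J$, let $\omega$ have $\hat b_{\ell_r}$ at $r\in J$ and $b_{j_r}$ elsewhere. Consider a nonzero term of (4). By (F1),
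$$J(\iota)\subseteq J(\omega)\cap J(\kappa)=J\cap J(\kappa).$$
Minimality of $h$ forces $J(\iota)=J$, and then $|J(\kappa)|=h$ forces $J(\kappa)=J$. So (F1) applies at every position in $J$, and (F2) at every other position. Identifying $\ell$ and $u$ with the numbers they encode, we obtain
$$0=(H_hz)(\omega)=\sum_uG_{\ell u}\,z(\iota^u)\qquad\text{for every }\ell\le k.$$
All rows of $G$ occur because $2^h\ge k$. The vector $(z(\iota^u))_u$, padded with zeros, is the required relation. $\square$

### 4.3 Circuits and three partitions

We next use one cell for each local assignment of the circuit, as in classical lattice reductions (Arora et al., 1997). The point of this encoding is that its diameter does not depend on the range $P$ of the inputs.

**Proposition 12.** *Let $H$ be a linear circuit with $N\ge1$ inputs, size $S$ and integer height $W$. Let $P\ge2$ be an integer and put $D=PW$. In time polynomial in $D$ and the description of $H$, one can construct three-partition invariants on $d$ cells, with $P\le d\le8S(2D+1)^2$. They come with efficiently computable maps*
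$$x:\{0,\dots,P-1\}^N\to\{0,1\}^d,\qquad \pi:\mathbb Z^d\to\mathbb Z^N,$$
*with $\pi$ linear, such that:*

1. *$\pi(x(z))=z$;*
2. *$\|x(z)-x(z')\|_1\le16S$ for all $z,z'$;*
3. *if $Hz=Hz'$, then $x(z)$ and $x(z')$ are equivalent;*
4. *if $y\in\Lambda$, then $H\pi(y)=0$ and $\|\pi(y)\|_\infty\le2D^2\|y\|_\infty$.*

*Proof.* A *use* of a node is an occurrence as a gate argument or as an output. There are at most $3S$ uses. Give a node with $u$ uses variables $v_0,\dots,v_u$ and equations $v_{i-1}=v_i$, and assign $v_i$ to its $i$th use. For each gate, add the equation expressing its variable $v_0$ in terms of the variables assigned to its arguments.

There are at most $4S$ variables and $4S$ homogeneous linear equations. Their bipartite incidence graph has maximum degree at most three. Output variables have degree at most two. By König's theorem, we can efficiently find a proper coloring of the edges with three colors.

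*Cells.* A variable $v$ has a cell $(v,j)$ for each integer $j\in[-D,D]$. An equation $E$ has a cell $(E,\tau)$ for each integer solution $\tau$ of $E$ with values in $[-D,D]$. Each equation determines one variable from at most two others, which gives the upper bound on $d$.

*Partitions.* Fix a color. For every edge $vE$ of that color and every $j$, form the block
$$\{(v,j)\}\cup\{(E,\tau):\tau(v)=j\}. \tag{5}$$
These blocks partition the cells of $v$ and $E$. If a vertex meets no edge of this color, its cells form one block, except that the cells of an output variable form singletons. Each color thus gives a partition. Every cell of an output variable is a singleton in at least one of the three.

*Databases.* Evaluate the circuit on $z$, giving each variable a value $w_v\in[-D,D]$. Set
$$x(z)_{(v,j)}=\mathbf 1[j\ne w_v],\qquad x(z)_{(E,\tau)}=\mathbf 1[\tau=w|_E].$$
Each of the at most $8S$ vertices contributes at most $2$ to the distance between two such databases, which proves (2) of the proposition. Every block (5) has total $1$. A block consisting of all cells of a vertex has total $2D$ or $1$. The singletons of output variables are determined by $Hz$. This proves item 3.

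*The map $\pi$.* For $y\in\mathbb Z^d$, put $w_v(y)=-\sum_jj\,y_{(v,j)}$. Let $\pi(y)$ list these values for the variables $v_0$ of the input nodes. Since $\sum_{j=-D}^Dj=0$, item 1 holds. The norm bound follows from $\sum_j|j|\le2D^2$.

Finally, let $y\in\Lambda$. Every block (5) has total zero, so for each equation $E$,
$$w(y)|_E=\sum_\tau y_{(E,\tau)}\,\tau .$$
This is a linear combination of solutions of $E$, and hence solves $E$. Therefore $w(y)$ is the evaluation of the circuit on $\pi(y)$. The singleton blocks force all its outputs to vanish, which proves item 4. $\square$

### 4.4 Privacy forces a collision

We need the usual packing and information bounds (Hardt and Talwar, 2010; Bun and Steinke, 2016), applied within each equivalence class. The proof is in Appendix C.

**Lemma 13.** *Let $X\subseteq\{0,1\}^d$, with $|X|\ge2$, have $\ell_1$ diameter at most $s$ and meet at most $F$ equivalence classes. Let $x$ be uniform on $X$, let $\psi$ be any function, and put $p=\Pr[\psi(M(x))=x]$. Then*
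$$p\le\frac{\epsilon s+\ln(2F)}{\ln|X|}\ \text{ under (W1)},\qquad p\le e^{\epsilon s}\Bigl(\frac F{|X|}+s\delta\Bigr)\ \text{ under (1)}.$$

*Proof of Theorem 5.* It remains to prove the last assertion, which includes (c)$\Rightarrow$(a). Let $M$ be efficient and weakly private with constants $\epsilon,\gamma$ and error $\alpha(d)$. For large $k$, put
$$t=14\lceil\log_2k\rceil,\qquad m=2^t,\qquad C_0=\lceil10^5(1+\epsilon)/\gamma\rceil,\qquad P=2^{C_0(t+1)}.$$
Given $G\in\{0,1\}^{k\times m}$, apply Propositions 11 and 12. The quantities $m$, $D$ and $d$ are $2^{O(t)}=k^{O(1)}$. Draw $z$ uniformly from $\{0,\dots,P-1\}^N$, run the mechanism once, and compute
$$z^*=\pi\bigl(M(x(z))-x(z)\bigr).$$
Since $M$ preserves the invariants, $Hz^*=0$. With probability at least $2/3$, we also have $\|z^*\|_\infty\le2D^2\alpha(d)$.

If $z^*=0$, then $\pi(M(x(z)))=z$, so the release reveals the database. To bound the probability of this event, apply Lemma 13 to the set $X$ of all $x(z)$. Its diameter is at most
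$$s:=112(t+1)7^t\le224(t+1)N.$$
The equivalence class of $x(z)$ is determined by $Hz$, whose entries lie in $[-D,D]$. Our parameters therefore give
$$\ln|X|=N\ln P\ge200(1+\epsilon)s,\qquad \ln F\le(t+1)5^t\ln(2D+1)=o(s),$$
and $d^\gamma\ge P^\gamma\ge s^2$. Under (W1), (W2) and (W3) respectively, $\Pr[z^*=0]$ is at most
$$\frac{\epsilon s+o(s)}{200(1+\epsilon)s},\qquad e^{\epsilon s}\Bigl(\frac F{|X|}+se^{-s^2}\Bigr),\qquad e^{1/s}\Bigl(\frac F{|X|}+\frac1s\Bigr).$$
Each is below $1/100$ for large $k$.

Stop the mechanism after $100$ times its bound on expected running time. With probability at least $2/3-2/100>0.6$, Proposition 11 extracts a $2D^2\alpha(d)$-relation for $G$ from $z^*$. Lemma 10 completes the proof. $\square$

## 5 Consequences for Implementation

**Sampling generalized Laplace and Gaussian noise.** The mechanisms of Dharangutte et al. (2023) add noise $Z\in\Lambda$ with mass proportional to $e^{-\epsilon\|Z\|_1}$, $e^{-\epsilon\|Z\|_2}$ or $e^{-\|Z\|_2^2/2\sigma^2}$.

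**Corollary 14.** *Fix $\epsilon>0$, and let $\sigma$ lie between a positive constant and a polynomial in $d$. Unless Theorem 5(a) holds, none of these distributions can be sampled in polynomial time, within total variation distance $1/2$, for all three-partition invariants.*

*Proof.* The Laplace mechanisms satisfy (W1) by the triangle inequality. The Gaussian noise has mean zero, so its divergence from a shift by $v\in\Lambda$ is $\|v\|_2^2/2\sigma^2$. It too satisfies (W1).

In each case the weight of $z\in\mathbb Z^d$ is at most $e^{-\eta\|z\|_1}$, where $1/\eta=\mathrm{poly}(d)$, and the normalizing constant is at least $1$. Hence
$$\Pr[\|Z\|_1>T]\le e^{-\eta T/2}(1+4/\eta)^d,$$
and the error is polynomial. The relation finder of Section 4.4 uses one sample and succeeds with probability above $0.6$. With an approximate sample it succeeds with probability above $0.1$, which suffices for Lemma 10. $\square$

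Under the same assumption, no choice of efficient proposals and initialization makes a Markov chain for these targets converge in polynomial time on all such invariants.

**Binary and non-negative releases.** A binary release of a binary database has error at most $1$, so Theorem 5 applies to it with no accuracy hypothesis. With non-negativity, hardness also holds for complete tables, whose invariants depend only on their dimensions.

**Corollary 15.** *Fix $\epsilon>0$. Unless Theorem 5(a) holds, no efficient mechanism satisfying (W1) maps every $r\times c\times3$ table to a non-negative integer table with the same two-way margins. In particular, no efficient $\epsilon$-private mechanism does so.*

*Proof.* We adapt a gadget of De Loera and Onn (2006). Given three partitions indexed by $i\in\mathbb Z/3\mathbb Z$, let $B_i(u)$ be the block of partition $i$ containing cell $u$. Index rows by cells, columns by the disjoint union of the three sets of blocks, and layers by $\mathbb Z/3\mathbb Z$. For binary $x$, define
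$$T(x)[u,B_i(u),i]=x_u,\qquad T(x)[u,B_i(u),i+1]=1-x_u,$$
with zeros elsewhere.

The row–column margins are $1$ at the pairs $(u,B_i(u))$ and $0$ elsewhere. All row–layer margins are $1$. A block $B$ of partition $i$ has margins $\sum_{u\in B}x_u$, $|B|-\sum_{u\in B}x_u$ and $0$ in layers $i$, $i+1$ and $i+2$. So the margins determine $Ax$ and are determined by it.

A non-negative integer table with these margins vanishes outside the displayed positions. Let $y_{u,i}$ be its entry at $(u,B_i(u),i)$. Its entry at $(u,B_i(u),i+1)$ is then $1-y_{u,i}$, and the row–layer margins give $y_{u,i+1}=y_{u,i}$. Thus the table equals $T(y)$ for a binary $y$ equivalent to $x$.

The map $T$ multiplies $\ell_1$ distances by $6$. Hence $T^{-1}\circ M\circ T$ satisfies (W1) with constant $6\epsilon$ and has error $1$, so Theorem 5(c) holds. $\square$

**Relaxing the requirements.** Hardness needs both integrality and exact totals. If real outputs are allowed, the minimization in Theorem 9(1) is a linear program. If three-partition totals may be off by $2$, its solution can be rounded efficiently to adjacent integers by the theorem of Beck and Fiala (1981). In both cases, the proofs of privacy, unbiasedness and logarithmic error in Appendix A apply unchanged.

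## 6 Discussion and Future Work

Exact integer invariants cost at most a constant factor over the usual logarithmic error bound for a private histogram. Their computational cost is that of approximating shortest lattice vectors, and it appears as soon as three systems of totals overlap. These are asymptotic, worst-case statements, and the exponents in our reduction are large. They do not say that the invariants of any particular census are hard.

The restriction on $\delta$ in (W2) reflects a feature of Definition 1: inequality (1) is vacuous at distances of at least $r=1+\lceil\ln(1/\delta)/\epsilon\rceil$. In time $d^{O(r)}$ one can list the vectors of $\Lambda$ with $\ell_1$ norm below $r$. Let $\Lambda'$ be the lattice they generate. Rounding a canonical representative of $g+\Lambda'$ against the listed vectors gives a representative whose projection on the span of $\Lambda'$ has length at most $dr$. Using it in place of $f(Ag)$ gives $(\epsilon,\delta)$-privacy and polynomial error. For constant $\epsilon$ and inverse polynomial $\delta$, this takes quasi-polynomial time. We do not know whether polynomial time suffices there.

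It also remains open whether the threshold $\ln d$ of Theorem 6 holds for three partitions. Our approach would need a version of Proposition 11 with fewer gates per input.

## References

Abowd, J. M., et al. (2022). The 2020 Census Disclosure Avoidance System TopDown Algorithm. *Harvard Data Science Review*.

Ajtai, M. (1996). Generating hard instances of lattice problems. *STOC*.

Applebaum, B., Haramaty, N., Ishai, Y., Kushilevitz, E., and Vaikuntanathan, V. (2017). Low-complexity cryptographic hash functions. *ITCS*.

Arora, S., Babai, L., Stern, J., and Sweedyk, Z. (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.*, 54.

Barak, B., Chaudhuri, K., Dwork, C., Kale, S., McSherry, F., and Talwar, K. (2007). Privacy, accuracy, and consistency too. *PODS*.

Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Appl. Math.*, 3.

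Bun, M. and Steinke, T. (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*.

Canonne, C., Kamath, G., and Steinke, T. (2020). The discrete Gaussian for differential privacy. *NeurIPS*.

Chen, X. and Liu, K. (2026). An FPRAS for counting common bases of two matroids. arXiv:2610.06724.

Cho, Y. H. and Awan, J. (2024). Formal privacy guarantees with invariant statistics. arXiv:2410.17468.

Coppersmith, D. (1982). Rapid multiplication of rectangular matrices. *SIAM J. Comput.*, 11.

De Loera, J. and Onn, S. (2006). All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.*, 17.

Dharangutte, P., Gao, J., Gong, R., and Yu, F.-Y. (2023). Integer subspace differential privacy. *AAAI*. arXiv:2212.00936.

Dubey, C. and Holenstein, T. (2011). Approximating the closest vector problem using an approximate shortest vector oracle. *APPROX*.

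Dwork, C., Naor, M., Reingold, O., Rothblum, G., and Vadhan, S. (2009). On the complexity of differentially private data release. *STOC*.

Gao, J., Gong, R., and Yu, F.-Y. (2022). Subspace differential privacy. *AAAI*.

Gong, R. and Meng, X.-L. (2020). Congenial differential privacy under mandated disclosure. *FODS*.

Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. *STOC*.

Hoberg, R., Ramadas, H., Rothvoss, T., and Yang, X. (2017). Number balancing is as hard as Minkowski's theorem and shortest vector. *IPCO*.

Irving, R. and Jerrum, M. (1994). Three-dimensional statistical data security problems. *SIAM J. Comput.*, 23.

Lafferty, R. and Roy, A. (2026). A maximum entropy implementation of differential privacy under linear invariants. arXiv:2607.22450.

Lenstra, A. K., Lenstra, H. W., and Lovász, L. (1982). Factoring polynomials with rational coefficients. *Math. Ann.*, 261.

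Lovász, L. (1986). *An Algorithmic Theory of Numbers, Graphs and Convexity*. SIAM.

Lyubashevsky, V., Micciancio, D., Peikert, C., and Rosen, A. (2008). SWIFFT: a modest proposal for FFT hashing. *FSE*.

Schönhage, A. (1981). Partial and total matrix multiplication. *SIAM J. Comput.*, 10.

Schrijver, A. (2003). *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.

Ullman, J. and Vadhan, S. (2011). PCPs and the hardness of generating private synthetic data. *TCC*.

## A Proofs for the Decoded Laplace Mechanism

*Proof of Theorem 8.* Since $Af(Ag)=Ag$, the noise lies in $\Lambda$. It is symmetric because of $\xi$, and integrable because of the growth condition on $f$. Its mean is therefore zero.

Let $v=x-x'\in\Lambda$, and fix $\xi$ and the coins of the decoder. As $A(g+\xi v)=Ag$, the output on $x$ with draw $g$ equals the output on $x'$ with draw $g+\xi v$. The probabilities of these two draws differ by a factor of at most $e^{\epsilon\|v\|_1}$. Summing over the draws that lead to a given event proves privacy. $\square$

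*Proof of Theorem 9.* Put $a=\ln(12d)/\epsilon$. Since $\Pr[|g_i|>a]\le2e^{-\epsilon a}$, we have $\|g\|_\infty\le a$ with probability at least $5/6$.

*Item 1.* A minimizer satisfies the growth condition by comparison with $f_0$. The vector $g$ solves $Au=Ag$, so $\|f(Ag)\|_\infty\le\|g\|_\infty$. The error is at most $2a$.

*Item 2.* By binary search, it suffices to find an integer solution of $Au=b$ with $\|u\|_\infty\le r$, or report that none exists, for a given integer $r$. If $A$ is totally unimodular, this polytope has integer vertices and linear programming applies. If every column of $A$ has $\ell_1$ norm at most two, this is a bidirected flow problem. It is solvable in polynomial time by the theorem of Edmonds and Johnson (Schrijver, 2003, Chapter 36).

*Item 3.* An algorithm approximating SVP within $\Gamma$ gives, in polynomial time, a $\Gamma^2\sqrt n$-approximation to the closest lattice vector (Dubey and Holenstein, 2011). Apply it to $\Lambda$ and the target $f_0(b)$, with failure probability at most $1/6$, to obtain $v$. Return $f_0(b)-v$ if $v\in\Lambda$ and this vector is no longer than $f_0(b)$. Otherwise return $f_0(b)$. This is a decoder for every outcome of the coins.

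For $b=Ag$ we have $f_0(b)-g\in\Lambda$, so the target is within $\|g\|_2$ of $\Lambda$. With probability at least $2/3$, both $\|g\|_\infty\le a$ and $\|f(Ag)\|_2\le\mathrm{poly}(d)\,a$. $\square$

## B Proof of the Lattice Reduction

For a lattice $L$ of rank $n$, write $\Delta(L)=\det(L)^{1/n}$. We use the following theorem of Lovász (1986, Section 1.2). Suppose an oracle returns a nonzero vector of length at most $h\,\Delta(L)$ in every rational lattice $L$ of rank at most $n$. Then SVP in rank $n$ can be approximated within $h^2$ in polynomial time with that oracle.

*Proof of Lemma 10.* We construct such an oracle. Write $\Delta=\Delta(L)$. Compute an LLL-reduced basis $B=(b_1,\dots,b_n)$ (Lenstra et al., 1982). Its Gram–Schmidt vectors satisfy
$$\|b^*_{i+1}\|_2\ge\|b_i^*\|_2/\sqrt2,\qquad \prod_i\|b_i^*\|_2=\Delta^n.$$
In particular $\|b_1\|_2\le2^{n/4}\Delta$, which handles bounded $n$. If $\|b_1\|_2\le\Delta$, return $b_1$. Otherwise every $\|b_i^*\|_2$ is at least $2^{-n/2}\Delta$. The product formula then gives $\|b_i^*\|_2\le Q\Delta$, where $Q=2^{n^2}$.

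Let $R_i$ be the least power of two with $R_i\|b_i^*\|_2\ge2Q\Delta$. Then $R_i\|b_i^*\|_2\le4Q\Delta$. These integers are efficiently computable, because $\Delta^{2n}$ and $\|b_i^*\|_2^2$ are rational. Define
$$\mathcal C=\Bigl\{c\in\mathbb Z^n: Bc=\sum_i\lambda_ib_i^*\ \text{ with }\ 0\le\lambda_i<R_i\Bigr\}.$$
Once $c_n,\dots,c_{i+1}$ are chosen, exactly $R_i$ consecutive integers are allowed for $c_i$. So $\mathcal C$ can be sampled uniformly, and
$$|\mathcal C|=\prod_iR_i\ge(2Q)^n,\qquad \|Bc\|_2\le4\sqrt n\,Q\Delta\quad(c\in\mathcal C).$$

Put $k=n^3$ and $m=m(k)$. Draw $c^1,\dots,c^m$ independently and uniformly from $\mathcal C$. Let column $j$ of $G$ consist of the $n^3$ binary digits of $c^j\bmod Q$. Run the relation finder on $G$, and suppose it returns a $\beta(k)$-relation $z$. Then $\sum_jz_jc^j\equiv0\pmod Q$, so
$$v=\frac1Q\,B\sum_jz_jc^j\in L,\qquad \|v\|_2\le4\sqrt n\,m\,\beta(k)\,\Delta.$$

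It remains to show that $v$ is rarely zero. Fix $j$, the coins of the relation finder, and all $c^i$ with $i\ne j$. Then $z$ depends only on $c^j\bmod Q$. For each of the $Q^n$ residues, at most one value of $c^j$ gives both $z_j\ne0$ and $v=0$. This event therefore has probability at most $Q^n/|\mathcal C|\le2^{-n}$.

By a union bound over $j$, we obtain a nonzero vector of the stated length with probability at least $1/10-m2^{-n}$, which is at least $1/20$ for large $n$. Repeating and keeping the shortest nonzero result makes the failure probability exponentially small. Lovász's theorem, with $h=n^{O(1)}\beta(n^3)$, completes the proof. $\square$

## C Proofs of the Reconstruction Bound and the Budget Threshold

*Proof of Lemma 13.* The equivalence class of $x$ has entropy at most $\ln F$. Conditional on this class, convexity bounds the mutual information between $x$ and $M(x)$ by the largest pairwise divergence within the class. Under (W1), therefore, $I(x;M(x))\le\ln F+\epsilon s$. Fano's inequality gives the first bound.

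For integers $r\le s$, the additive term in (1) is $\delta\sum_{i=0}^{r-1}e^{\epsilon i}\le se^{\epsilon s}\delta$. Let $X'$ be the intersection of $X$ with one class, and fix $x_0\in X'$. Then
$$\sum_{x\in X'}\Pr[\psi(M(x))=x]\le e^{\epsilon s}\sum_{x\in X'}\bigl(\Pr[\psi(M(x_0))=x]+s\delta\bigr)\le e^{\epsilon s}\bigl(1+|X'|s\delta\bigr).$$
Sum over the classes and divide by $|X|$. $\square$

*Proof of Theorem 6.* If $\epsilon\ge\ln(6d)$, then $\Pr[g\ne0]\le2de^{-\epsilon}\le1/3$. So $M_{f_0}$ has error $0$. If Theorem 5(a) holds, then Theorem 5(b), with a small enough constant budget, supplies the mechanism in the first assertion.

Conversely, let $M$ be efficient and $((1-\gamma)\ln d)$-private with polynomial error. Put $d=m(k)=k^{\lceil2/\gamma\rceil}$. Given $G\in\{0,1\}^{k\times d}$, use the invariants $A=G$. Let $\theta=d^{\gamma-1}$, which is at most $1/2$ for large $k$. Writing $A_j$ for the columns of $A$, define
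$$\Theta(b)=\sum_{\substack{v\in\{0,\pm1\}^d\\Av=b}}\theta^{\|v\|_1}=\int_{[0,1]^k}e^{-2\pi\mathrm i\langle\phi,b\rangle}\prod_{j=1}^d\bigl(1+2\theta\cos2\pi\langle\phi,A_j\rangle\bigr)\,d\phi.$$
The product is non-negative, so $\Theta(b)\le\Theta(0)$. At most $(2d+1)^k$ values of $b$ contribute, and their weights sum to $(1+2\theta)^d\ge e^{\theta d}$. Since $\theta d=d^\gamma\ge k^2$,
$$\Theta(0)\ge\exp\bigl(k^2-k\ln(2d+1)\bigr)\ge100$$
for large $k$.

Let $R$ be the least power of two above $100d$. Draw $x$ uniformly from $\{1,\dots,R\}^d$, and put $p=\Pr[M(x)=x]$. For $v\in\Lambda\cap\{0,\pm1\}^d$, the vector $x+v$ is a database equivalent to $x$. Its law is within total variation distance $d/R\le1/100$ of the law of $x$. Privacy gives
$$\Pr[M(x)=x+v]\ge\theta^{\|v\|_1}\Pr[M(x+v)=x+v]\ge\theta^{\|v\|_1}\bigl(p-\tfrac1{100}\bigr).$$
The events on the left are disjoint. Summing over $v$ yields $1\ge\Theta(0)(p-1/100)$, so $p\le1/50$.

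Hence $M(x)-x$ is a $\mathrm{poly}(k)$-relation for $G$ with probability at least $2/3-1/50$. Truncating the running time and applying Lemma 10 gives Theorem 5(a). $\square$
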